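# A Sharp Separation Between Simplex Factor and Latent Class Models for High-Dimensional Categorical Data

Claude

*Autonomous unpublished manuscript*

Latent class models and simplex factor models can each approximate any contingency table, so consistency at a fixed table does not distinguish them. We compare them when the number of variables $p$ grows and dependence is generated by an $r$-dimensional continuous trait. The Dirichlet process mixture of product multinomials is consistent when $n\gg p^{1+r/2}\log p$. Below this order its posterior mean is asymptotically singular to the truth, and the same holds for every prior on the class weights. When response probabilities are affine in the trait, the simplex factor posterior is consistent as soon as $n\gg p\log p$, although the trait need not be Dirichlet. The reason is that a number of Dirichlet factors independent of $p$ reproduces any trait density to any given accuracy. We characterize the trait distributions with this property and obtain a corresponding gap in prediction error. We also show that the Dirichlet process mixture divides the subjects into approximately $\kappa(n/\log n)^{r/(r+2)}$ large classes, with $\kappa$ given by optimal quantization.

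KEY WORDS: Contingency table; Dirichlet process mixture; Mixed membership; Nonnegative rank; Optimal quantization; Posterior consistency.

## 1. INTRODUCTION

Questionnaires, educational tests, and genetic studies record many categorical variables for each subject. Their joint distribution is a tensor with exponentially many cells, and latent variables offer a way to estimate it. Dunson and Xing (2009) assigned each subject to one latent class, within which the variables are independent, and placed a Dirichlet process prior on the mixture. Bhattacharya and Dunson (2012) gave each subject a Dirichlet vector of memberships, so that different variables can come from different classes. Their simplex factor model is related to latent Dirichlet allocation (Blei, Ng, and Jordan 2003) and to the grade of membership model (Erosheva, Fienberg, and Joutard 2007).

Bhattacharya and Dunson argued that a single class index becomes wasteful as $p$ grows: the classes multiply, and estimation and prediction deteriorate. Their evidence was an inequality between tensor ranks, together with numerical comparisons. This leaves open how large the loss is and whether a better prior on the number of classes would remove it. The remedy is also open to doubt, because the Dirichlet distribution allows little correlation among memberships (Blei and Lafferty 2007). Their support theorem is proved by approaching the latent class model, so it gives no saving when the true memberships are not Dirichlet.

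Later theory has addressed neighboring questions. Zhou et al. (2015) obtained high-dimensional contraction rates for sparse tensors with a bounded number of true classes. Johndrow, Bhattacharya, and Dunson (2017) bounded the nonnegative ranks of log-linear models. Gu et al. (2023) studied identifiability of grouped mixed membership models. Do et al. (2025) found an algebraic correspondence between latent Dirichlet allocation and mixtures of products, and derived rates when the fitted family contains the truth.

The posterior number of clusters has its own literature. In fixed dimension it can be inconsistent (Miller and Harrison 2014), diverge under misspecification (Cai, Campbell, and Broderick 2021), or grow logarithmically under a finite mixture (Ascolani 2026). Two results are closest to ours. Chandra, Canale, and Dunson (2023) showed that the partition can degenerate as $p\to\infty$ with $n$ fixed. Rajkowski (2019) characterized the limiting modal partition for Gaussian kernels in fixed dimension, and showed that it becomes arbitrarily fine as the kernel variance decreases. To our knowledge, neither the sample size required for consistency nor the growth of the number of classes has been determined for a continuous trait with $n$ and $p$ both increasing.

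In this article, we determine both, and show that simplex factors avoid the loss without a Dirichlet assumption on the truth. Section 2 compares the numbers of classes and factors needed for approximation. Section 3 contains the main result, Theorem 3.1, followed by results on prediction and clustering. Proofs are in the Appendix.

## 2. MODEL AND PRIOR SPECIFICATION

### 2.1 The Data-Generating Model

Let $y_i=(y_{i1},\ldots,y_{ip})$, with $y_{ij}\in\{1,\ldots,d_j\}$ and $2\le d_j\le d$. A *profile* $\lambda=(\lambda_{jc})$ consists of one probability vector for each variable, and $P_\lambda$ is the corresponding product distribution. We identify $y_i$ with its vector of category indicators, whose mean under $P_\lambda$ is $\lambda$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for total variation distance with values in $[0,1]$, and $\mathrm{KL}$ for Kullback–Leibler divergence.

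The observations $y_1,\ldots,y_n$ are independent draws from

$$\pi^0=\int_{\mathcal T}P_{\theta(t)}\,Q(dt).\tag{1}$$

Here $\mathcal T\subset\mathbb R^r$ is compact and convex with nonempty interior, and $\theta(t)$ is the profile of a subject with trait $t$. The quantities $r\ge1$, $d$, $\mathcal T$, and $Q$ are fixed, while $\theta$ depends on $p$. For a fixed $b>0$, we use the following conditions.

**(C1)** Each $\theta_{jc}$ is at least $b$ and is Lipschitz with constant $1/b$.

**(C2)** There is a linear map $L$ into $\mathbb R^r$, with operator norm at most $p^{-1/2}$, such that $|L\theta(t)-L\theta(t')|\ge b|t-t'|$.

**(C3)** $Q$ has a density $q$ with $\int q\log q<\infty$.

Condition (C2) says that $r$ weighted scores measure the trait. It holds for binary logit and probit factor models with bounded coefficients whose slopes $\beta_j$ satisfy $p^{-1}\sum_j\beta_j\beta_j^{\mathrm T}\succeq cI_r$. When $\theta$ is affine, it reduces to $|\theta(t)-\theta(t')|\ge b\sqrt p\,|t-t'|$. The affine case includes mixed membership with $r+1$ pure profiles and an arbitrary membership distribution. Dirichlet and logistic normal distributions, and finite mixtures of them, satisfy (C3).

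### 2.2 The Two Priors

The latent class and simplex factor models are, respectively,

$$\pi=\sum_h\nu_hP_{\lambda_h},\tag{2}$$

$$\pi=E\,P_{\eta_1\lambda_1+\cdots+\eta_k\lambda_k},\qquad \eta\sim\mathrm{Diri}(\alpha\nu_1,\ldots,\alpha\nu_k).\tag{3}$$

In both, the profiles $\lambda_h$ are drawn independently from $G=\prod_j\mathrm{Diri}(a_{j1},\ldots,a_{jd_j})$, independently of $\nu$, with $b\le a_{jc}\le1/b$.

A *latent class prior* completes (2) with any distribution on probability sequences $\nu$. This distribution may depend on $n$, $p$, and even $\pi^0$. Finite mixtures, mixtures with a random number of classes, and Pitman–Yor mixtures are included. The *Dunson–Xing prior* takes $\nu_h=V_h\prod_{l<h}(1-V_l)$ with independent $V_h\sim\mathrm{beta}(1,\beta)$, where $\beta$ is fixed or has a fixed gamma prior. We write $z_i$ for the class of subject $i$.

The *simplex factor prior* is that of Bhattacharya and Dunson (2012). It completes (3) with the same stick-breaking weights truncated at $k$ terms and an independent gamma prior on $\alpha$.

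### 2.3 Classes and Factors Needed for Approximation

Let $k^{\mathrm{LC}}_\epsilon$ and $k^{\mathrm{SF}}_\epsilon$ be the smallest numbers of components with which (2) and (3) come within $\epsilon$ of $\pi^0$ in total variation.

*Theorem 2.1.* Assume (C1) and (C2), and let $p\to\infty$.

(i) If the absolutely continuous part of $Q$ has mass greater than $\epsilon>0$, then $k^{\mathrm{LC}}_\epsilon\asymp p^{r/2}$.

(ii) Let $\theta$ be affine. Then $k^{\mathrm{SF}}_\epsilon=O(1)$ for every $\epsilon>0$ if and only if $Q$ is purely atomic or has a density with respect to Lebesgue measure on an affine subspace.

(iii) Let $\theta$ be affine. If $Q$ has a nonzero absolutely continuous part and gives positive mass to a hyperplane, then $k^{\mathrm{SF}}_\epsilon\asymp p^{r/2}$ for every sufficiently small $\epsilon>0$.

The order in (i) is the familiar count of distinguishable members of an $r$-parameter family; compare Clarke and Barron (1990). Part (ii) supplies the advantage of simplex factors. It rests on the fact, proved in Lemma A.1, that linear images of Dirichlet vectors are dense in total variation among all densities. Such images are the Dirichlet means studied by Cifarelli and Regazzini (1990). Gaffi, Lijoi, and Prünster (2025) considered the exact inverse problem on the line.

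Part (iii) marks a limit to the advantage. If a population contains both continuously mixed subjects and a positive fraction of exactly pure subjects, the two models need the same order of components.

## 3. POSTERIOR BEHAVIOR IN HIGH DIMENSIONS

Throughout this section, (C1)–(C3) hold and $n,p\to\infty$. Let $\mathrm{pr}$ denote the joint law of parameters and data under the Bayesian model. Let $\mathbb P$ denote the law under which the data come from (1) and the unknowns are then drawn from the posterior. The posterior is *consistent* if $\|\pi-\pi^0\|\to0$ in $\mathbb P$-probability. Its mean $\hat\pi_n$ is the predictive distribution of a new subject.

### 3.1 Sample Size Thresholds

*Theorem 3.1.*

(i) If $n=o(p^{1+r/2}\log p)$, then $E\|\hat\pi_n-\pi^0\|\to1$ for every sequence of latent class priors.

(ii) If $n/(p^{1+r/2}\log p)\to\infty$, then the Dunson–Xing posterior is consistent.

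(iii) If $\theta$ is affine and $n/(p\log p)\to\infty$, then the simplex factor posterior is consistent for any truncation level satisfying $k\to\infty$ and $kp\log p=o(n)$.

Parts (i) and (ii) locate the threshold including its logarithmic factor. By convexity, (i) implies that posterior draws are also asymptotically singular to $\pi^0$. Thus neither averaging over partitions nor tuning the prior on the weights helps. For mixed membership with five pure profiles, the latent class threshold is $p^3\log p$, whereas $n\gg p\log p$ suffices for simplex factors. The prior in (iii) uses no knowledge of $r$ or $Q$.

The proof of (i) has two ideas. A class with many members must have its profile in a region of prior probability $e^{-cp\log n}$, so the posterior can afford few such classes. Most subjects therefore lie far from their own class profiles. A subject drawn from the predictive distribution lies close to its class profile, and this discrepancy separates $\hat\pi_n$ from $\pi^0$.

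### 3.2 Prediction

Prediction remains meaningful when $p\gg n$. With $\mathbf y=(y_1,\ldots,y_n)$ and $\pi^0(\mathbf y)=\prod_i\pi^0(y_i)$, let

$$\Delta_n=\log\{\pi^0(\mathbf y)/\mathrm{pr}(\mathbf y)\}.$$

Then $\Delta_n/(np)$ is the average excess logarithmic loss when each of the $np$ responses is predicted from those before it.

*Theorem 3.2.* Let $n=o(p^{1+r/2}\log p)$. There is $c>0$ such that, for every sequence of latent class priors,

$$\frac{\Delta_n}{np}\ge c\left(\frac{\log n}{n}\right)^{2/(r+2)}$$

with probability tending to one. The Dunson–Xing prior attains this order in probability. If $\theta$ is affine, the simplex factor prior with any $k\to\infty$ attains the smaller order

$$\frac{\Delta_n}{np}=O_{\mathbb P}\left(\frac{\log n}{n}+\frac1p\right).$$

### 3.3 The Number of Classes

To obtain an exact constant, we require the average Fisher information to converge.

**(C4)** We have $p^{-1}\sum_j(d_j-1)\to\bar d$. For a continuous positive definite matrix function $I$ on $\mathcal T$,

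$$\mathrm{KL}(P_{\theta(t)},P_{\theta(t')})=\tfrac p2(t-t')^{\mathrm T}I(t)(t-t')\{1+o(1)\}$$

uniformly as $p\to\infty$ and $|t-t'|\to0$.

Let $\tau_r$ be Zador's constant: the limit of $K^{2/r}$ times the least mean squared distance from a uniform point in $[0,1]^r$ to a set of $K$ points.

*Theorem 3.3.* Assume also (C4) and $n(\log n)^{r/2}=o(p^{1+r/2})$. Fix $0<\gamma<2/(r+2)$. Under the Dunson–Xing posterior, let $N_n$ be the number of classes with at least $n^\gamma$ subjects. These classes contain all but $o_{\mathbb P}(n)$ subjects, and

$$\frac{N_n}{(n/\log n)^{r/(r+2)}}\ \xrightarrow{\ \mathbb P\ }\ \kappa=\left\{\frac{(r+2)\tau_r}{r\bar d}\right\}^{r/(r+2)}\int_{\mathcal T}q^{r/(r+2)}(\det I)^{1/(r+2)}\,dt.$$

For binary responses and a scalar trait, $\tau_1=1/12$ gives $N_n\sim\{n/(4\log n)\}^{1/3}\int(qI)^{1/3}$. In this range, the number of classes depends to first order on neither $p$ nor the hyperparameters. It reflects how finely the posterior quantizes the trait. A related connection with penalized $k$-means arises in the small-variance limit of Kulis and Jordan (2012).

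## 4. DISCUSSION

The results confirm the argument of Bhattacharya and Dunson (2012) against a single class index and measure its cost. The failure comes from drawing each profile independently from a diffuse distribution, so that all its coordinates must be learned afresh. Priors that tie profiles together through a learned subspace, such as that of Chandra et al. (2023), fall outside Theorem 3.1(i).

Several questions remain. We have not treated the window in which $n/(p^{1+r/2}\log p)$ converges to a positive constant. Condition (C2) excludes traits that affect only a few variables. The number of factors in Theorem 2.1(ii) is independent of $p$ but may grow quickly as $\epsilon$ decreases. Finally, the theorems concern exact posteriors and do not address the mixing of samplers.

## APPENDIX

### Preliminaries

Positive constants $c,C$ do not depend on $n$ or $p$, and inequalities are asserted for large $n,p$. Put

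$$K_n=(n/\log n)^{r/(r+2)},\qquad R_n=pK_n\log n=npK_n^{-2/r}.$$

If $n=o(p^{1+r/2}\log p)$, then $K_n=o(p^{r/2})$ and $n=o(R_n)$. If $n/(p^{1+r/2}\log p)\to\infty$, then $R_n=o(n)$.

*Concentration.* For $y\sim P_\lambda$, Hoeffding's lemma gives $E\exp\langle v,y-\lambda\rangle\le e^{|v|^2/4}$. Integration over Gaussian $v$ yields

$$E e^{p|L(y-\lambda)|^2/2}\le2^{r/2},\qquad Ee^{m|\bar y-E\bar y|^2/2}\le2^{pd/2},\tag{A.1}$$

where $\bar y$ averages $m$ independent vectors with product distributions. Note also that $|Ly|\le1$ and $|L\lambda|\le1$.

Let $t_i$ be the true traits. For a nonempty set $J$ of subjects, let $\bar y_J$ and $\bar\theta_J$ be the averages of $y_i$ and $\theta(t_i)$ over $J$. Since $\sum_Jn^{-2|J|}\to0$, (A.1) shows that, with probability tending to one,

$$|\bar y_J-\bar\theta_J|^2\le pd/|J|+4\log n\quad\text{for all }J.\tag{A.2}$$

*Discretization.* The Pinsker and chi-squared inequalities give

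$$|\lambda-\lambda'|^2/2\le\mathrm{KL}(P_\lambda,P_{\lambda'})\le|\lambda-\lambda'|^2/\min_{j,c}\lambda'_{jc}.\tag{A.3}$$

Divide a cube containing $\mathcal T$ into $\lfloor K^{1/r}\rfloor^r$ equal cubes, and choose a trait in each one that meets $\mathcal T$. Let $g_K$ mix the resulting product distributions with weights equal to the cube masses $Q_h$. Let $\tilde g_K$ mix them with weights $1/K$, repeating profiles to obtain $K$ terms. By (A.3) and convexity,

$$\mathrm{KL}(\pi^0,g_K)\le CpK^{-2/r},\qquad \mathrm{KL}(\pi^0,\tilde g_K)\le C(1+pK^{-2/r}).\tag{A.4}$$

The second bound uses (C3), through $\sum_hQ_h\log(KQ_h)\le\int q\log q+C$.

*Prior mass.* Let $\lambda^*$ have entries at least $b/2$, and let $\nu^*$ be a positive probability vector of length $K\le n$. For stick-breaking weights with at least $K$ terms,

$$G\{\lambda\ge(1-1/n)\lambda^*\}\ge n^{-Cp},\qquad \mathrm{pr}\{\nu_h\ge(1-1/n)\nu_h^*,\ h\le K\}\ge n^{-CK}.\tag{A.5}$$

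The first set is a product of simplices scaled by $1/n$, on each of which the prior density is bounded below. For the second, let $V_h^*$ be the stick fractions of $\nu^*$ and require $0\le V_h-(1-n^{-2})V_h^*\le n^{-2}$ for $h\le K$.

On the first set, $P_\lambda\ge(1-1/n)^pP_{\lambda^*}$ in every cell. For any $g$, the positive part of $\log\{\pi^0(\mathbf y)/g(\mathbf y)\}$ has mean at most $n\mathrm{KL}(\pi^0,g)+1$. Taking $g=g_K$ with $K=\lceil K_n\rceil$ gives, for the Dunson–Xing prior,

$$\Delta_n=O_{\mathbb P}(R_n).\tag{A.6}$$

Here the negative part is controlled by $Ee^{-\Delta_n}\le1$.

*Change of measure.* We use a standard device (Ghosal, Ghosh, and van der Vaart 2000), applied to lower bounds by Castillo (2008). Let $H$ be an event concerning the weights, and suppose $\mathrm{pr}(\mathbf y\mid H)\ge e^{-x}\pi^0(\mathbf y)$ for $\mathbf y\in F$. For any event $B$,

$$\mathbb P(B\cap H\cap F)=\sum_{\mathbf y\in F}\pi^0(\mathbf y)\frac{\mathrm{pr}(B,H,\mathbf y)}{\mathrm{pr}(\mathbf y)}\le e^x\,\mathrm{pr}(B\mid H).\tag{A.7}$$

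*Tests.* Suppose a family $\mathcal F$ is covered by $e^{n\epsilon^2/16}$ total variation balls of radius $\epsilon/4$. Then there is a data event $E_0$ with $\mathbb P(E_0)\to1$ and

$$\mathrm{pr}(E_0,\ \pi\in\mathcal F,\ \|\pi-\pi^0\|>\epsilon)\le e^{-n\epsilon^2/8}.\tag{A.8}$$

Indeed, for each center $g$ at distance at least $3\epsilon/4$ from $\pi^0$, choose a set $S$ with $g(S)-\pi^0(S)\ge3\epsilon/4$. Require each such $S$ to have empirical frequency at most $\pi^0(S)+\epsilon/4$, and apply Hoeffding's inequality.

### Proof of Theorem 2.1

We use the identity of Sethuraman (1994). If $X=\sum_h\eta_hx_h$ with $\eta\sim\mathrm{Diri}(\alpha\nu)$, then

$$X\overset d=(1-U)\xi+UX',\tag{A.9}$$

where $U\sim\mathrm{beta}(\alpha,1)$, $\xi\sim\sum_h\nu_h\delta_{x_h}$, and $X'\overset d=X$ are independent.

*Lemma A.1.* Let $g$ be a continuous density on $\mathbb R^r$ that vanishes outside a compact convex set $\mathcal U$. For every $\epsilon>0$, there are finitely many $x_h\in\mathcal U$ and a Dirichlet vector $\eta$ such that $X=\sum_h\eta_hx_h$ has a density at least $g-\epsilon$.

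*Proof.* Take $r+1$ affinely independent points of $\mathcal U$, each with Dirichlet parameter $a^2$. Add the support points $x$ of a finitely supported probability measure $\mu$ on $\mathcal U$, with parameters $a\mu\{x\}$. Dirichlet aggregation and (A.9) give

$$X\overset d=BY+(1-B)\{(1-U)\xi+UX'\}.$$

The variables on the right are independent, with $B\sim\mathrm{beta}((r+1)a^2,a)$, $U\sim\mathrm{beta}(a,1)$, $\xi\sim\mu$, and $X'\in\mathcal U$. The variable $Y$ has a density on the simplex spanned by the first $r+1$ points.

Fix a small $\delta>0$. Since $EB$ and $EU$ vanish as $a\to0$, we can choose $a$ and $B_0>0$ so that the event $\{B_0\le B\le\delta,\ U\le\delta\}$ has probability at least $1-\delta$. Choose a nonnegative Lipschitz function $\psi$ below the density of $Y$, with $\int\psi\ge1-\delta$. These choices do not depend on $\mu$.

Condition on $B,U,X'$ within this event, and put $s=(1-B)(1-U)$ and $x'=(1-B)UX'$. The density of $X$ at $x$ is at least

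$$\int B^{-r}\psi\{(x-x'-s\xi)/B\}\,\mu(d\xi).$$

The integrand is Lipschitz in $\xi$, uniformly in the other variables. If $\mu$ is a sufficiently fine discretization of $g$, the integral is therefore at least

$$s^{-r}\int\psi(v)\,g\{(x-x'-Bv)/s\}\,dv-\delta.$$

For $x\in\mathcal U$, the argument of $g$ is within $C\delta$ of $x$. Uniform continuity of $g$ proves the lemma when $\delta$ is small. ∎

*Part (i).* The upper bound follows from (A.4) and Pinsker's inequality. For the lower bound, let $a>\epsilon$ be the absolutely continuous mass, take $3\delta<a-\epsilon$, and let $\pi$ have $K$ classes. Let $S$ be the union of the balls of radius $Dp^{-1/2}$ about the points $L\lambda_h$. For a large constant $D$, (A.1) gives

$$\pi(Ly\in S)\ge1-\delta,\qquad \pi^0(Ly\in S)\le\delta+Q\{L\theta(t)\in S^+\},$$

where $S^+$ has the radii doubled. By (C2), the last set of traits has volume at most $CKp^{-r/2}$. If $K\le cp^{r/2}$ with $c$ small, its $Q$-mass is at most $1-a+\delta$. Hence $\|\pi-\pi^0\|\ge a-3\delta>\epsilon$.

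*Part (ii).* By (C1), the affine map $\theta$ extends to the closed $b^2/2$-neighborhood $\mathcal U$ of $\mathcal T$, with entries at least $b/2$. The profiles $\lambda_h=\theta(x_h)$ turn (3) into $EP_{\theta(X)}$. Its distance from $\pi^0$ is at most the distance between the law of $X$ and $Q$, whatever $p$ is.

If $Q$ has a density on an affine subspace, approximate it in $L_1$ by a continuous density supported in $\mathcal U$, and apply Lemma A.1 in that subspace. If $Q$ is atomic, retain finitely many atoms and let $\alpha\to0$ for each $p$. This proves sufficiency.

For necessity, let $\hat t$ be $L$ followed by the inverse of $t\mapsto L\theta(t)$. This map is affine and uniformly bounded on profiles. By (A.1), under $\pi^0$ we have $\hat t(y)=t+O_P(p^{-1/2})$. Under (3),

$$\hat t(y)=\sum_h\eta_h\hat t(\lambda_h)+O_P(p^{-1/2}).\tag{A.10}$$

Suppose $k^{\mathrm{SF}}_\epsilon$ is bounded. Along a subsequence, $k$ is constant, $\nu$ and the $\hat t(\lambda_h)$ converge, and $\alpha$ converges in $[0,\infty]$. The limit law of (A.10) is finitely supported if $\alpha$ tends to $0$ or $\infty$. Otherwise it is an affine image of a Dirichlet law, and has a density on its affine span. Lower semicontinuity of total variation puts this law within $\epsilon$ of $Q$.

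If finitely supported limits occur for arbitrarily small $\epsilon$, then $Q$ is atomic. Otherwise the affine span is the same for all small $\epsilon$, since laws with densities on distinct affine subspaces are mutually singular. Then $Q$ has a density on that span.

*Part (iii).* Letting $\alpha\to0$ gives $k^{\mathrm{SF}}_\epsilon\le k^{\mathrm{LC}}_{\epsilon/2}$. For the lower bound, write the hyperplane as $\{\ell=0\}$ with $\ell$ affine, and let $a\in(0,1)$ be its mass. Take a tensor (3) within $\epsilon$ of $\pi^0$ and put $X=\sum_h\eta_h\ell\{\hat t(\lambda_h)\}$. By (A.10),

$$|\Pr(|X|\le s_p)-a|\le\epsilon+o(1)\quad\text{whenever }p^{-0.4}\le s_p\to0.\tag{A.11}$$

For small $\epsilon$ we also have $\Pr(|X|>s_0)\ge(1-a)/2$, for a fixed $s_0>0$. Thus $\mathrm{var}(X)\ge c$. Since $\mathrm{var}(X)\le C/(1+\alpha)$, the parameter $\alpha$ is bounded.

Use (A.9), and set $w=\Pr(|\xi|\le p^{-0.2})$ and $\zeta=\Pr(U>p^{-0.1})=1-p^{-0.1\alpha}$. Since $\xi$ is bounded and $E|\xi|\ge E|X|$, we have $w\le1-c$, with $c$ independent of $\epsilon$.

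Given $X'$ and $|\xi|>p^{-0.2}$, the event $|X|\le p^{-0.4}$ confines $\log U$ to an interval of length $O(p^{-0.2})$. This has probability $o(1)$, because $\log U$ has density at most $\alpha$. The same event is impossible if $|\xi|\le p^{-0.2}$, $U>p^{-0.1}$, and $|X'|>p^{-0.05}$. Therefore

$$a-\epsilon\le w\{1-\zeta(1-a-\epsilon)\}+o(1).\tag{A.12}$$

If $\zeta\to1$ along a subsequence, then $a-\epsilon\le(1-c)(a+\epsilon)$, which is false for small $\epsilon$. Hence $\alpha\to0$. As $E|X-\xi|\le C\alpha$, (A.11) with $s_p=p^{-0.2}+\sqrt\alpha$ gives $w\le a+\epsilon+o(1)$. Now (A.12) gives $\zeta\le C\epsilon+o(1)$.

Finally, $\Pr(U>p^{-2})\le20\zeta$. Applying (A.9) to the profiles shows that (3) is within $20\zeta+1/p$ of $\sum_h\nu_hP_{\lambda_h}$. Thus $k\ge k^{\mathrm{LC}}_{C\epsilon}$, and (i) applies. ∎

### Two Lemmas for Latent Class Priors

*Lemma A.2.* For each $\delta>0$ there is $v>0$ with the following property. If $1\le K=o(n\wedge p^{r/2})$, then with probability tending to one no $K$ balls of radius $s=(v/K)^{1/r}$ together contain more than $\delta n$ of the points $Ly_i$.

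*Proof.* Cover $[-1,1]^r$ by a grid of $O(K)$ cubes of side $s$. The points in any $K$ such balls lie in a union of at most $3^rK$ cubes. The $s$-neighborhood of this union has volume at most $9^rv$. By (C2), its preimage under $t\mapsto L\theta(t)$ has volume at most $(9/b)^rv$, and hence $Q$-mass at most $\delta/4$ for small $v$. Since $ps^2\to\infty$, (A.1) shows that $Ly_i$ falls in the union with probability at most $\delta/2$. There are $2^{O(K)}$ unions, so Hoeffding's inequality completes the proof. ∎

Let $\bar\lambda=\int\lambda\,G(d\lambda)$. Given $\delta$, call subject $i$ *central* if $|L(y_i-\bar\lambda)|\le s_1$, where $s_1$ is the radius in Lemma A.2 for $K=1$ and $\delta/2$. With probability tending to one, at most $\delta n/2$ subjects are central.

Let $\mathcal H$ be the convex hull of $\theta(\mathcal T)$, and define

$$M=(n\wedge p)^{1/(r+2)},\qquad \rho^2=2pd/M,\qquad \mathcal N=\{\lambda:\mathrm{dist}(\lambda,\mathcal H)\le2\rho\}.$$

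Call subject $i$ *stray* if its class has fewer than $M$ members or $\lambda_{z_i}\notin\mathcal N$. Note that $R_n\log n=o(np/M)$.

*Lemma A.3.* Suppose $\log n=O(\log p)$.

(a) $G(\mathcal N)\le e^{-cp\log n}$.

(b) For each $\delta>0$ there is a data event $E$, with $\mathbb P(E)\to1$, such that for every $\nu$,

$$\mathrm{pr}(E,\text{ more than }\delta n\text{ subjects are stray}\mid\nu)\le e^{-c_\delta np/M}.$$

*Proof.* (a) By (C1), $\mathcal H$ lies within $\rho/2$ of the convex hull of $O(M^{r/2})=O(\sqrt p)$ profiles. A volume bound in their linear span shows that $\mathcal N$ is covered by $\exp(C\sqrt p\log M)$ balls of radius $3\rho$. In any such ball, at least half of the $p$ probability vectors are within $6(d/M)^{1/2}$ of the corresponding blocks of the center. These are independent events under $G$, each of probability at most $CM^{-c}$. The ball thus has mass at most $2^p(CM^{-c})^{p/2}$. Since $\log M\ge c\log n$, (a) follows.

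(b) Let $E$ be the event that at most $\delta n/2$ subjects are central and that $\mathrm{dist}(\bar y_J,\mathcal H)\le\rho$ whenever $|J|\ge M$. By (A.2), $\mathbb P(E)\to1$.

Under $\mathrm{pr}$, condition on $\nu$ and the allocations. The classes are then independent. Call a class $J$ of size $m$ and profile $\lambda$ *bad* in either of two cases:

- $m\ge M$ and $|\bar y_J-\lambda|>\rho$. By (A.1), this has probability at most $2^{pd/2}e^{-mpd/M}$.
- $m<M$ and some member is not central. Each member has law $P_{\bar\lambda}$, so this has probability at most $M2^{r/2}e^{-ps_1^2/2}$.

Both bounds are at most $e^{-cmp/M}$. On $E$, every stray subject is central or belongs to a bad class. More than $\delta n$ stray subjects therefore force bad classes of total size at least $\delta n/2$. Summing over at most $2^n$ collections of classes bounds the probability by $2^ne^{-c\delta np/(2M)}$. ∎

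### Proof of Theorem 3.1

*Part (i).* By reindexing, it suffices to treat $\hat\pi_{n-1}$. Let $\mathbb P'$ draw $y_1,\ldots,y_{n-1}$ from $\pi^0$ and everything else, including $z_n$ and $y_n$, from the Bayesian conditional law. Given all $n$ observations, the unknowns have the same distribution under $\mathbb P$ and $\mathbb P'$. Consequently

$$\|\mathbb P-\mathbb P'\|=E\|\pi^0-\hat\pi_{n-1}\|.\tag{A.13}$$

We construct an event that separates these laws. Fix $\delta>0$ and put $K=\lceil K_n\rceil$. Since the profiles are identically distributed and independent of the weights, we may order the weights decreasingly.

For integers $1\le l\le1+2\log n$, let $H_l=\{e^{-l}<K\nu_K\le e^{1-l}\}$, omitting events of prior probability zero. These events cover $\{\nu_K\ge n^{-2}\}$. By (A.5),

$$\mathrm{pr}(\mathbf y\mid H_l)\ge e^{-nl}\,n^{-CKp}(1-1/n)^{np}\,\tilde g_K(\mathbf y).$$

By (A.4) and $n=o(R_n)$, there are a constant $D$ and a data event $F$, with $\mathbb P(F)\ge1-\delta$, on which this is at least $e^{-DlR_n}\pi^0(\mathbf y)$ for every $l$.

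By Lemma A.3(a), the prior probability that at least $m$ of the first $n^2$ profiles lie in $\mathcal N$ is at most $\{n^2G(\mathcal N)\}^m\le e^{-cmp\log n}$. For $m=D'lK$ with a large integer $D'$, this is at most $e^{-2DlR_n}$. Apply (A.7) to this event and to the event in Lemma A.3(b), and sum over $l$. Outside an event of $\mathbb P$-probability $\delta+o(1)$, whenever $H_l$ occurs,

$$\#\{\text{stray subjects}\}\le\delta n,\qquad \#\{h\le n^2:\lambda_h\in\mathcal N\}\le D'lK.\tag{A.14}$$

For an integer $\Gamma$, call class $h$ *minor* if $h>\Gamma K$ and $\nu_h\ge n^{-2}$. Let $W$ be the total weight of minor classes with profiles in $\mathcal N$. A minor class has $h\le n^2$, and can exist only if some $H_l$ occurs. Its weight is at most $\min\{\nu_K,1/(\Gamma K)\}$. Hence (A.14) implies

$$W\le D'\sup_{l\ge1}\,l\min(e^{1-l},1/\Gamma)\le\delta$$

once $\Gamma$ is fixed large enough.

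Let $s$ be the radius in Lemma A.2 for $\Gamma K$ balls, so that $ps^2\to\infty$. Let $A$ be the union of

$$\begin{aligned}A_1&=\{|L(y_n-\lambda_{z_n})|>s\},\\ A_2&=\{\nu_{z_n}<n^{-2},\ \text{subject }n\text{ is not central}\},\\ A_3&=\{z_n\text{ is minor},\ \lambda_{z_n}\in\mathcal N,\ W\le\delta\}.\end{aligned}$$

Under $\mathbb P'$, we have $z_n\sim\nu$ and $y_n\sim P_{\lambda_{z_n}}$ given the parameters. Thus $\mathbb P'(A_1)\to0$ by (A.1), and $\mathbb P'(A_3)\le\delta$. Previously occupied classes of weight below $n^{-2}$ have total weight at most $1/n$. In a previously unoccupied class, $y_n$ has law $P_{\bar\lambda}$ and is central with probability tending to one. Hence $\mathbb P'(A)\le\delta+o(1)$.

If $A$ fails, at least one of the following occurs:

1. $Ly_n$ is within $s$ of one of $L\lambda_1,\ldots,L\lambda_{\Gamma K}$.
2. Subject $n$ is central.
3. Some $H_l$ occurs and subject $n$ is stray.
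4. $W>\delta$.

The subjects are exchangeable under $\mathbb P$, so the probability of each of the first three events is an expected fraction of subjects. Lemma A.2 and (A.14) give $\mathbb P(A^c)\le5\delta+o(1)$. Since $\delta$ is arbitrary, (A.13) proves (i).

*Part (ii).* Fix $\epsilon>0$. Let $\mathcal F$ consist of the tensors within $\epsilon/8$ of a mixture with at most $m=\lfloor c_\epsilon n/(p\log p)\rfloor$ classes. Rounding weights and profiles gives an $\epsilon/4$-cover of logarithmic size at most $C_\epsilon mp\log p$. Thus (A.8) applies if $c_\epsilon$ is small. By (A.6), (A.7), and $R_n=o(n)$, it remains to find data events $E$ with $\mathbb P(E)\to1$ and

$$-R_n^{-1}\log\mathrm{pr}(E,\ \pi\notin\mathcal F)\to\infty.\tag{A.15}$$

For fixed $x\in(0,1)$, we have $\mathrm{pr}(\sum_{h>u}\nu_h>x)\le Ce^{-cu}$. Indeed, this is the probability that a Poisson variable with mean $\beta\log(1/x)$ is at least $u$. That variable has an exponential moment whether $\beta$ is fixed or gamma distributed.

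By passing to subsequences, we may consider two cases. If $n>p^{2(r+2)}$, then $m/R_n\to\infty$, and the tail bound with $u=m$ proves (A.15).

If $n\le p^{2(r+2)}$, take $E$ from Lemma A.3(b) with $\delta=\epsilon/32$. When $\pi\notin\mathcal F$, one of the following occurs:

1. $\sum_{h>n}\nu_h>\epsilon/16$.
2. More than $m$ of the first $n$ profiles lie in $\mathcal N$.
3. Profiles outside $\mathcal N$ have total weight above $\epsilon/16$.

The first event has prior probability at most $Ce^{-cn}$. The second has probability at most $\{nG(\mathcal N)\}^m\le e^{-cn}$. Under the third, more than $\delta n$ subjects are stray except with probability $e^{-cn}$, and Lemma A.3(b) applies. This proves (A.15).

*Part (iii).* Fix $\delta>0$, and let $\mathcal U$ be as in the proof of Theorem 2.1(ii). By (C3), there is a continuous density $g$, supported in $\mathcal U$ and positive on $\mathcal T$, with $\mathrm{KL}(q,g)\le\delta/2$. To construct it, truncate $q$ above and below on $\mathcal T$, approximate almost everywhere by continuous functions with the same bounds, taper to zero just outside $\mathcal T$, and normalize.

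Lemma A.1 gives a Dirichlet mean with density at least $e^{-\delta/2}g$ on $\mathcal T$. By data processing, the corresponding simplex factor tensor $\pi^*$ satisfies $\mathrm{KL}(\pi^0,\pi^*)\le\delta$. Its parameters $k^*,\alpha^*,\nu^*$ do not depend on $p$, and its profiles have entries at least $b/2$.

Model (3) assigns a factor to each variable by a Pólya urn. After $j$ variables, of which $m_h$ used factor $h$, that factor has probability $(\alpha\nu_h+m_h)/(\alpha+j)$. Suppose that

$$\alpha^*\le\alpha\le(1+1/n)\alpha^*,\qquad \nu_h\ge(1-1/n)\nu_h^*,\qquad \lambda_h\ge(1-1/n)\lambda_h^*\quad(h\le k^*).$$

Comparing the urn and response probabilities at each step gives $\pi\ge(1-1/n)^{3p}\pi^*$ in every cell. For $k\ge k^*$, these conditions have prior probability at least $n^{-C_\delta p}$, by (A.5). Hence

$$E\max(\Delta_n,0)\le\delta n+C_\delta\,p\log n.\tag{A.16}$$

Since $p\log n=o(n)$ and $\delta$ is arbitrary, $\Delta_n=o_{\mathbb P}(n)$.

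At step $j+1$, the urn draws afresh from $\nu$ with probability $\alpha/(\alpha+j)$, and otherwise copies a uniformly chosen earlier draw. Put $\psi(\alpha)=\sum_{j=1}^{p-1}\alpha/(\alpha+j)\in[0,p]$. Coupling two urns gives

$$\|\pi-\pi'\|\le|\psi(\alpha)-\psi(\alpha')|+p\|\nu-\nu'\|+\sum_j\max_h\|\lambda_{hj}-\lambda'_{hj}\|,$$

where $\lambda_{hj}$ is the $j$th probability vector of $\lambda_h$. The entire $k$-factor model therefore has an $\epsilon/4$-cover of logarithmic size $O(kp\log p)=o(n)$. Consistency follows from (A.7) and (A.8). ∎

### Proof of Theorem 3.2

The upper bounds are (A.6) and (A.16), neither of which restricts the relative sizes of $n$ and $p$.

For the lower bound, let $E$ be the intersection of the events in Lemmas A.2 and A.3(b), with $\delta=1/4$ and $K=\lceil K_n\rceil$. On $E$, one of the following occurs:

1. More than $n/4$ subjects are stray.
2. More than $K$ occupied classes have profiles in $\mathcal N$.
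3. At least $n/2$ subjects satisfy $|L(y_i-\lambda_{z_i})|>s$.

Lemma A.3 and (A.1) therefore give

$$\mathrm{pr}(E)\le e^{-cnp/M}+\{nG(\mathcal N)\}^K+2^{nr/2}e^{-nps^2/4}\le e^{-c'R_n}.$$

Thus $\mathbb P(E,\ \Delta_n\le c'R_n/2)\le e^{c'R_n/2}\,\mathrm{pr}(E)\to0$, while $\mathbb P(E)\to1$. ∎

### Proof of Theorem 3.3

The hypothesis implies $n\log n=o(R_n)$ and $\log n=O(\log p)$.

*Step 1: The cost of a class.* Let $p'=\sum_j(d_j-1)$. For a set $J$ of $m$ subjects, define

$$\phi(J)=\log\frac{\prod_{i\in J}P_{\theta(t_i)}(y_i)}{\int\prod_{i\in J}P_\lambda(y_i)\,G(d\lambda)},\qquad D(J)=\min_\lambda\sum_{i\in J}\mathrm{KL}(P_{\theta(t_i)},P_\lambda).$$

The minimum is attained at $\bar\theta_J$. With probability tending to one, for every $J$,

$$\phi(J)\ge-2m\log n,\tag{A.17}$$

$$\left|\phi(J)-D(J)-\tfrac{p'}2\log m\right|\le C\left\{p+m\log n+\sqrt{D(J)\,m\log n}\right\}.\tag{A.18}$$

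Markov's inequality and a union bound give (A.17). For (A.18), Stirling's formula expresses the logarithm of the denominator in $\phi(J)$ as

$$\sum_{i\in J}\log P_{\bar y_J}(y_i)-\tfrac{p'}2\log m+\sum_{j,c}(a_{jc}-\tfrac12)\log(\bar y_{J,jc}+1/m)+O(p).$$

By (A.2), only $O(p/m+\log n)$ entries of $\bar y_J$ are below $b/2$. The sum over $j,c$ is thus $O(p+m\log n)$. Replacing $\bar y_J$ by $\bar\theta_J$ in the first sum changes it by $m\mathrm{KL}(P_{\bar y_J},P_{\bar\theta_J})$, which has the same bound by (A.2) and (A.3). Finally,

$$\sum_{i\in J}\log\frac{P_{\theta(t_i)}(y_i)}{P_{\bar\theta_J}(y_i)}=D(J)+\sum_{i\in J}\langle v_i,y_i-\theta(t_i)\rangle,$$

where $v_i=\log\theta(t_i)-\log\bar\theta_J$ and $\sum_i|v_i|^2\le CD(J)$. Given the traits, the last sum exceeds $C\{D(J)m\log n\}^{1/2}$ in absolute value with probability at most $2n^{-2m}$. This proves (A.18).

For a partition, let $\Phi=\sum_J\phi(J)$. Its posterior probability is proportional to its prior probability times $e^{-\Phi}$. There are at most $n^n$ partitions, each with prior probability at least $e^{-Cn\log n}$. A posterior partition therefore satisfies $\Phi\le\min\Phi+o_{\mathbb P}(R_n)$.

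*Step 2: Quantization.* Extend $I$ to $\mathbb R^r$ by projection onto $\mathcal T$, and let $\varrho$ be the associated geodesic distance. We use Zador's theorem (Graf and Luschgy 2000) in its Riemannian form (Kloeckner 2012). It states that, for a compactly supported law with density $f$ relative to Riemannian volume, $K^{2/r}$ times the least mean squared distance to $K$ points tends to $\tau_r(\int f^{r/(r+2)}d\mathrm{vol})^{(r+2)/r}$. Our metric is approximated by smooth ones with arbitrarily small relative error, so

$$K^{2/r}\inf_{|A|\le K}\int\varrho(t,A)^2Q(dt)\to\sigma=\tau_r\left\{\int q^{r/(r+2)}(\det I)^{1/(r+2)}\right\}^{(r+2)/r}.\tag{A.19}$$

Uniformly over sets $J$ whose traits have diameter $o(1)$,

$$D(J)=\{1+o(1)\}\,\frac p2\min_a\sum_{i\in J}\varrho(t_i,a)^2.\tag{A.20}$$

Indeed, by (C1), the divergence on the convex hull of their profiles is within a factor $1+o(1)$ of a single quadratic form. Hence $D(J)$ is asymptotic to $(2m)^{-1}\sum_{i,i'\in J}\mathrm{KL}(P_{\theta(t_i)},P_{\theta(t_{i'})})$. Condition (C4) and the same variance identity for the traits give (A.20).

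Fix $\epsilon>0$. Choose a grid $A_0$ of at most $\epsilon K_n$ points that comes within $O(K_n^{-1/r})$ of every point of $\mathcal T$. The functions $f_A(t)=K_n^{2/r}\varrho(t,A)^2$, for finite $A\supset A_0$, are uniformly bounded. Rounding $A$ to a finer grid of $O(K_n)$ points shows that they have uniform covers of size $e^{O(K_n)}$ at each fixed accuracy. Since $K_n=o(n)$, Hoeffding's inequality yields

$$\sup_{A\supset A_0}\left|\frac1n\sum_if_A(t_i)-\int f_A\,dQ\right|\xrightarrow{\ \mathbb P\ }0.\tag{A.21}$$

*Step 3: A good partition.* The function

$$\varphi(x)=\frac{\bar d\,x}{r+2}+\frac\sigma2x^{-2/r}$$

has its unique minimum at $\kappa$. Add to $A_0$ an asymptotically optimal set of $\lfloor\kappa K_n\rfloor$ points, and assign each subject to the point nearest its trait. Concavity gives $\sum_J\log|J|\le\{2/(r+2)+o(1)\}(\kappa+\epsilon)K_n\log n$. The errors in (A.18) sum to $o(R_n)$ by the Cauchy–Schwarz inequality. By (A.19)–(A.21) and Step 1, a posterior partition satisfies

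$$\Phi/R_n\le\varphi(\kappa)+\bar d\epsilon+o_{\mathbb P}(1).\tag{A.22}$$

*Step 4: The posterior partition.* Choose $0<\gamma_0<\gamma<\gamma_1<2/(r+2)$ with $n^{\gamma_0}\le M$. Let $x_0K_n$ and $x_1K_n$ count the classes of size at least $n^{\gamma_0}$ and $n^{\gamma_1}$, so that $x_1\le N_n/K_n\le x_0$.

By Lemma A.3(b), (A.6), and (A.7), classes smaller than $n^{\gamma_0}$ contain $o_{\mathbb P}(n)$ subjects. Apply (A.17) to these classes. For the others, (A.18) gives $\phi(J)\ge D(J)/2+cp\log n-C|J|\log n$. It follows from (A.22) that $x_0=O_{\mathbb P}(1)$ and that their $D(J)$ sum to $O_{\mathbb P}(R_n)$. Their errors in (A.18) therefore sum to $o_{\mathbb P}(R_n)$. Since $K_nn^{\gamma_1}=o(n)$, classes smaller than $n^{\gamma_1}$ also contain only $o_{\mathbb P}(n)$ subjects. This proves the first assertion.

From each of the $x_1K_n$ remaining classes, discard subjects with $|\theta(t_i)-\bar\theta_J|^2>pK_n^{-1/r}$. By (A.3), this removes $O_{\mathbb P}(nK_n^{-1/r})$ subjects, and it does not increase any $D(J)$. By (C2), the traits left in each class have diameter $o(1)$, so (A.20) applies.

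Let $A$ consist of $A_0$ and the resulting centers. Since $f_A$ is bounded, the omitted subjects contribute $o_{\mathbb P}(1)$ to its empirical mean. Combining (A.17)–(A.22) gives

$$\frac{\bar d}2\{\gamma_1x_1+\gamma_0(x_0-x_1)\}+\frac\sigma2(x_1+\epsilon)^{-2/r}\le\varphi(\kappa)+\bar d\epsilon+o_{\mathbb P}(1).$$

As $\epsilon\downarrow0$ and $\gamma_1\uparrow2/(r+2)$, the left side approaches $\varphi(x_1)+\bar d\gamma_0(x_0-x_1)/2$. The function $\varphi$ diverges at $0$ and $\infty$ and has a unique minimum. The inequality therefore forces both $x_0$ and $x_1$ into any prescribed neighborhood of $\kappa$, with probability tending to one. ∎
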